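# Understanding the Generalization Cost of Adversarial Invariance from a Data Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to make a loss or a model invariant is to take its maximum over a group of data transformations. The resulting class admits generalization bounds based on sample covers, but it has been unclear how tight these bounds are and whether the maximum reduces complexity at all. This paper answers both questions for unit-norm linear models and orthogonal groups. We construct a group of sign flips in $\mathbb R^d$ under which a single max-pooled linear model shatters $\Omega(d)$ points with constant margin. The adversarial loss can therefore raise the Rademacher complexity from $O(1/\sqrt n)$ to $\Omega(\sqrt{d/n})$, the largest order possible, even while the sample covering number drops. We then determine the optimal bound in terms of the sample covering numbers $N(\epsilon)$. It has order $(\sum_k4^{-k}N(2^{-k})/n)^{1/2}$, holds for all convex Lipschitz invariant models, and is attained for every prescribed bound on $N$. Similar lower bounds hold for the group generated by one orthogonal matrix and for node permutations of graphs.

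## 1 Introduction

Many prediction tasks have labels that are unchanged by known transformations of the input. Two standard ways to use this fact take a maximum over the transformations. The adversarial loss charges a model for its worst transformed example, and max pooling reports a template's best match.

Zhu, An and Huang [1] explain the benefit of invariance through the *sample covering number*, the number of examples needed to approximate a whole sample up to transformations. They bound the complexity of invariant models by this number and recommend transformations that make it small. To handle models that are not exactly invariant, they pass to the adversarial loss over a group, and they treat its complexity as a saving to be traded against a larger training error. They leave open how to compute this complexity and how to specialize their bounds to concrete model classes.

These questions are open even for norm-bounded linear models. Does their dimension-free guarantee survive a maximum over norm-preserving symmetries? If it does not, how much better than the general sample cover bound can they do? Existing results suggest a mild answer. Reflection groups cost nothing [5], and the known lower bound for a max-pooled filter is logarithmic in the number of convolutional patches [2].

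In this paper, we show that the maximum over a group can remove the entire benefit of norm control, and we find the exact order of what remains.

**Contributions.** Our main construction is a commutative group of sign flips under which one unit-norm linear model shatters a number of points proportional to the dimension. It uses secret sharing to keep the group from merging the orbits that must stay apart. As a result, the bound $O(\sqrt{N(0)/n})$ of [1], proved for all bounded invariant models, cannot be improved even for one max-pooled linear model.

We next use all resolutions of the sample cover together. Convexity makes their contributions add in squares, which sharpens the single-resolution bound of [1]. A multiscale version of the construction shows that the new bound is optimal for every profile of covering numbers.

Finally, we extend the lower bound to cyclic groups and to graphs, and we derive consequences for transformation selection and trained invariance.

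## 2 Preliminaries

**Data transformations.** Throughout, $\mathcal G$ is a compact group of orthogonal $d\times d$ matrices, $\|\cdot\|$ is the Euclidean norm, and the sample $\mathcal S=\{x_i\}_{i=1}^n$ lies in the unit ball. Repeated examples are allowed.

**Sample cover.** Let $\rho_{\mathcal G}(x,x')=\min_{g\in\mathcal G}\|x-gx'\|$. For an orthogonal group, this is the shortest-path distance computed in [1, Section 4]. The sample covering number $N(\epsilon,\mathcal S,\rho_{\mathcal G})$ is the size of a smallest subset of $\mathcal S$ that comes within $\rho_{\mathcal G}$-distance $\epsilon$ of every example.

**Model classes.** The linear and max-pooled classes are
$$\mathcal H=\{x\mapsto\langle w,x\rangle:\|w\|\le1\},\qquad \mathcal H_{\mathcal G}=\{f_w:\|w\|\le1\},\qquad f_w(x)=\max_{g\in\mathcal G}\langle w,gx\rangle .$$
We call $w$ the template. Let $\mathcal F_{\mathcal G}$ be the class of all convex, 1-Lipschitz, $\mathcal G$-invariant functions on $\mathbb R^d$ that vanish at the origin. It contains $\mathcal H_{\mathcal G}$.

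**Complexity measurements.** The empirical Rademacher complexity is $\mathfrak R_{\mathcal S}(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(x_i)$, with independent uniform signs $\sigma_i$. Recall that $\mathfrak R_{\mathcal S}(\mathcal H)\le1/\sqrt n$.

A class *shatters* points $z_1,\dots,z_m$ of the unit ball *with margin* $\gamma$ if there is a threshold $\theta$ with the following property. For each $A\subseteq[m]$, some member $f$ has $f(z_i)\ge\theta+\gamma$ for $i\in A$ and $f(z_i)\le\theta-\gamma$ for $i\notin A$.

**Adversarial loss.** For labels $y=\pm1$ we use $\ell(t,y)=(1-yt)/2$, the hinge loss on $[-1,1]$ scaled to $[0,1]$. Its adversarial version is
$$\tilde\ell_{\mathcal G}=\max_{g\in\mathcal G}\ell(\langle w,gx\rangle,y)=\tfrac12\big(1+f_w(-yx)\big).$$
Hence
$$\mathfrak R_{\mathcal S}(\tilde\ell_{\mathcal G}\circ\mathcal H)=\tfrac12\,\mathfrak R_{\{-y_ix_i\}}(\mathcal H_{\mathcal G}),\tag{1}$$
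so results on max pooling are also results on the adversarial loss.

## 3 Generalization Cost of Adversarial Invariance

We first determine the worst-case dependence on the dimension (Section 3.1) and then the optimal dependence on the sample cover (Section 3.2). All proofs are in Appendix B.

### 3.1 Shattering Induced by Data Transformations

Without transformations, $\mathcal H$ shatters at most $1/\gamma^2$ points with margin $\gamma$, in any dimension. Commuting flips are enough to remove this limit.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds. For every $m\ge1$, there are $d\le Cm$, a group $\mathcal G$ of diagonal $\pm1$ matrices, and $m$ nonnegative unit vectors in $\mathbb R^d$ that $\mathcal H_{\mathcal G}$ shatters with margin $1/100$. If $m=u^4$ for an integer $u\ge6$, one can take $d=256m$.*

The difficulty lies in the group structure. With an arbitrary set of transformations, we could take one template $w_A$ for each $A\subseteq[m]$ and include a reflection sending $z_i$ to $w_A$ whenever $i\in A$. The group generated by these reflections, however, puts all the $z_i$ in one orbit.

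Our template instead stores $A$ in secret-shared form, and each example sees half of the shares. The group re-randomizes the shares, so it can erase what an example sees of the irrelevant bits. It cannot erase the bit that the example asks about.

**Corollary 3.2.** *There is an absolute constant $c>0$ such that, for all $d$ and $n$,*
$$c\sqrt{\frac{\min\{d,n\}}n}\ \le\ \sup_{\mathcal G,\mathcal S}\mathfrak R_{\mathcal S}(\mathcal H_{\mathcal G})\ \le\ \sqrt{\frac{2\min\{d,n\}}n}.$$

The complexity is far from monotone in the group. Our group lies between the trivial group and the group of all sign flips. Both have complexity at most $1/\sqrt n$, the latter because $f_w(x)=\sum_j|w_j||x_j|$.

### 3.2 Optimal Complexity Analysis via Sample Covers

For a function $\Phi$ of the resolution, define
$$V(\Phi)=\sum_{k\ge0}4^{-k}\,\Phi(2^{-k}).$$

**Theorem 3.3.**

*(a) For every $\mathcal G$ and $\mathcal S$, with $N(\epsilon)=N(\epsilon,\mathcal S,\rho_{\mathcal G})$,*
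$$\mathfrak R_{\mathcal S}(\mathcal H_{\mathcal G})\le\mathfrak R_{\mathcal S}(\mathcal F_{\mathcal G})\le37\sqrt{V(N)/n}.$$

*(b) For every $n$ and every nonincreasing $\Phi:(0,\infty)\to[n]$, there are a dimension, a group $\mathcal G$ of sign flips and a sample $\mathcal S$ of size $n$ such that $N(\epsilon,\mathcal S,\rho_{\mathcal G})\le\Phi(\epsilon)$ for all $\epsilon>0$ and*
$$\mathfrak R_{\mathcal S}(\mathcal H_{\mathcal G})\ge\tfrac1{800}\sqrt{V(\Phi)/n}.$$

Thus, given only bounds on the sample covering numbers, one max-pooled linear model is as complex in the worst case as all convex Lipschitz invariant models together. A constant $\Phi$ shows that the order $\sqrt{N(0)/n}$ of [1, Section 3.1] is attained.

Since $V(N)\le\frac43(N(\epsilon)+\epsilon^2n)$, part (a) recovers the single-resolution bound $O(\epsilon+\sqrt{N(\epsilon)/n})$ that follows from [1]. For $\Phi(\epsilon)=\min\{n,\lceil\epsilon^{-p}\rceil\}$, that bound gives $n^{-1/(p+2)}$. The optimal rates are
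$$n^{-1/2}\quad(p<2),\qquad\sqrt{(\log n)/n}\quad(p=2),\qquad n^{-1/p}\quad(p>2).$$

## 4 Lower Bounds for Other Data Transformations

The group in Theorem 3.1 is a direct product of many flips, the kind of combination considered in [1, Appendix B.3]. The effect does not require many generators or a specially designed group.

**A single transformation.** Requiring a linear model to be invariant to one matrix never increases its complexity [1, Appendix C]. Maximizing over the powers of that matrix can be nearly as costly as the worst group.

**Theorem 4.1.** *For every $m\ge2$, there is a finite cyclic group $\mathcal G$ of orthogonal matrices in dimension $O(m\log m)$ such that $\mathcal H_{\mathcal G}$ shatters $m$ points with margin $1/1000$.*

**Node permutations.** Represent a weighted directed graph on $M$ nodes by an $M\times M$ adjacency matrix and an $M\times M$ matrix of node features, with the Frobenius inner product. Let $\mathcal G$ be the group of all node relabelings.

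**Theorem 4.2.** *There is an absolute constant $\gamma>0$ such that, for every $m\ge2$ and some $M\le m\,\mathrm{polylog}(m)$, the class $\mathcal H_{\mathcal G}$ shatters $m$ graphs on $M$ nodes with margin $\gamma$. At any fixed margin, it shatters at most $O(M\log M)$ such graphs.*

By contrast, pooling over all permutations of the entries of a vector amounts to sorting, and its complexity is at most $1/\sqrt n$.

## 5 Consequences for the Selection of Data Transformations

**Suitability measurement.** The sample covering number and the complexity of the adversarial loss can move in opposite directions, both by unbounded factors.

**Proposition 5.1.** *For all $m\le n$, there are a group $\mathcal G$ of sign flips in dimension $O(m+\log n)$ and a labeled sample of size $n$, with labels constant on orbits, such that for all $0\le\epsilon\le1/2$,*
$$N(\epsilon,\mathcal S,\rho_{\{I\}})=n,\qquad N(\epsilon,\mathcal S,\rho_{\mathcal G})\le m,$$
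$$\mathfrak R_{\mathcal S}(\ell\circ\mathcal H)\le\frac1{2\sqrt n},\qquad\mathfrak R_{\mathcal S}(\tilde\ell_{\mathcal G}\circ\mathcal H)\ge\frac1{600}\sqrt{\frac mn}.$$

This does not contradict the generalization inequality in [1, Section 3.3]. It shows that the complexity term there is not controlled by the complexity of $\mathcal H$, and hence not by that of the invariant members of $\mathcal H$.

**Trained and built-in invariance.** The increase also appears in test errors.

**Proposition 5.2.** *For every $m$, each statement below holds for a group of sign flips in dimension $O(m)$.*

*(a) There is a distribution on the unit ball, with invariant labels, that has the following property. For every training sample of size $n$ from its support, some $h\in\mathcal H$ classifies all transformations of all training examples correctly with margin $1/200$, yet misclassifies some transformation of a fresh example with probability at least $1-n/m$.*

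*(b) There are a threshold $\theta$ and an input distribution that have the following property. Every learner using $n$ examples has expected error at least $(1-n/m)/2$ on some target $\operatorname{sign}(f_w-\theta)$, where $f_w\in\mathcal H_{\mathcal G}$ and $|f_w-\theta|\ge1/100$ on the support.*

**Limitations.** Our samples are constructed, so the results do not dispute the empirical findings of [1] on images. Part (b) applies to every algorithm, whereas part (a) only rules out guarantees that are uniform over $\mathcal H$. A learner can avoid (a) by using exactly invariant linear models. We have not optimized the constants.

## 6 Related Work

**Invariance by averaging.** Averaging a loss or a model over a group does not increase its Rademacher complexity under an invariant distribution [8, 9]. Our results show how badly the corresponding statement fails for the maximum.

**Invariance by maximization.** The closest lower bound is due to Vardi, Shamir and Srebro [2], who show that a max-pooled filter must pay a factor logarithmic in the number of patches. Their patches are coordinate projections and do not form a group. Behboodi and Cesa [3] give covering-based upper bounds for max pooling over groups. The functions $f_w$ are the max filters of Cahill, Iverson, Mixon and Packer [4]. For reflection groups, they become linear after a norm-preserving change of input [5].

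Dimension dependence is also known for linear models under $\ell_\infty$ perturbations [6, 7]. There the Euclidean size of the perturbation grows with $d$, while our transformations preserve every norm.

**Multiscale bounds.** The usual multiscale argument for Lipschitz functions [10, 11] gives the sum of the terms $2^{-k}\sqrt{N(2^{-k})/n}$. At $p=2$ this is $(\log n)/\sqrt n$, an order that does occur on general metric spaces [11]. Theorem 3.3(a) uses the same nested partitions, and uses convexity to replace the sum by the Euclidean norm of its terms.

**Coding constructions.** Khot and Naor [12] used quotients by linear codes to prove nonembeddability results. Our construction uses ramp secret sharing [13]. Combining polynomial sharing with sets of small pairwise intersection is also an established cryptographic technique, used for example in [14].

## 7 Conclusion

For norm-bounded linear models under a maximum over an orthogonal group, we determined the worst-case complexity up to absolute constants, both in terms of the dimension and in terms of the sample covering numbers. It remains open to close the logarithmic gaps in Section 4 and to find the corresponding complexity for permutations of point clouds.

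## Appendix A: Complexity and Coding Tools

**Lemma A.1 (Gilbert–Varshamov).** *For every $k\ge1$, there is a linear map $C_k:\mathbb F_2^k\to\mathbb F_2^{8k}$ under which every nonzero input has an image with at least $2k$ ones.*

*Proof.* For a uniformly random linear map, a fixed nonzero input fails with probability at most $e^{-k}$ by Hoeffding's inequality. A union bound applies because $2^ke^{-k}<1$. ∎

**Lemma A.2.** *Suppose $\mathcal F$ shatters $z_0,\dots,z_{m-1}$ with margin $\gamma$. If $n\ge m$ and $x_i=z_{i\bmod m}$, then $\mathfrak R_{\mathcal S}(\mathcal F)\ge\frac\gamma2\sqrt{m/n}$.*

*Proof.* Let $\Sigma_j$ be the sum of the $\sigma_i$ over $i\equiv j\pmod m$. Choosing $f$ according to the signs of the $\Sigma_j$ gives
$$\sum_i\sigma_if(x_i)\ge\theta\sum_i\sigma_i+\gamma\sum_j|\Sigma_j|.$$
Each residue class has at least $n/(2m)$ members, so $\mathbb E|\Sigma_j|\ge\sqrt{n/(4m)}$ by Khintchine's inequality. Take expectations and divide by $n$. ∎

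We also use four published results. The last three are needed only for Theorem 4.2.

**Fact A.3 [15].** If $\psi_1,\dots,\psi_n$ are 1-Lipschitz functions on the unit ball of $\mathbb R^d$, then
$$\mathbb E\sup_w\sum_i\sigma_i\psi_i(w)\le\sqrt2\,\mathbb E\sup_w\sum_i\langle\varepsilon_i,w\rangle,$$
where the $\varepsilon_i$ are independent and uniform in $\{\pm1\}^d$.

**Fact A.4 [16].** On any $T$ points of the unit ball and for $0<\epsilon<1$, the class $\mathcal H$ has an $\epsilon$-cover in the maximum norm whose size has logarithm $O(\epsilon^{-2}\log(2T/\epsilon))$.

**Fact A.5 [17].** There are binary codes $\mathrm{Enc}$ with $m$ message bits, length $O(m)$ and constant relative distance that have encoding circuits of size $O(m)$ and contain the message as their first $m$ bits.

**Fact A.6 (short assignment testers [18, Section 9]).** There are constants $q$ and $\eta_0>0$ with the following property. Every Boolean circuit of size $s$ with input variables $U$ has a system of two-variable constraints, of size $s\,\mathrm{polylog}(s)$, on variables $W\supseteq U$ over the alphabet $\{0,\dots,q-1\}$, such that:

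- every accepted input extends to an assignment satisfying all constraints;
- if a Boolean input has relative Hamming distance at least $\delta$ from all accepted inputs, then each of its extensions violates at least an $\eta_0\delta$ fraction of the constraints.

## Appendix B: Proofs

### B.1 Proof of Theorem 3.1 and Corollary 3.2

**Problem setup.** It suffices to treat $m=u^4$ with $u\ge6$. For other $m$, take $u=\max\{6,\lceil m^{1/4}\rceil\}$ and discard points. Put $s=u^2$, so that a labeling of $m=s^2$ points is a matrix $A\in\mathbb F_2^{s\times s}$.

We first build a linear encoding on which any one row of a matrix can be tested for being zero. We then apply it twice to read one entry of $A$.

**Lemma B.1.** *There are an $\mathbb F_2$-vector space $R$, a linear map $E:\mathbb F_2^{s\times s}\times R\to\mathbb F_2^{128m}$, and sets $T_1,\dots,T_s$ of $64m$ coordinates each, such that for every matrix $Y$ and every row $Y_j$:*

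*(i) if $Y_j=0$, then $E(Y,r)$ vanishes on $T_j$ for some $r\in R$;*

*(ii) if $Y_j\ne0$, then $E(Y,r)$ has at least $2m$ ones in $T_j$ for every $r\in R$.*

*Proof.* Let $\mathbb K$ be the field with $2^u$ elements, identified linearly with $\mathbb F_2^u$. Since $2^u\ge8u$, we can fix distinct $\xi_1,\dots,\xi_{8u}\in\mathbb K$. Since $2^u\ge s$, Lemma A.1 gives words $c_1,\dots,c_s\in\mathbb F_2^{8u}$, any two of which agree in at most $6u$ positions.

A row $Y_l$ has $u^2$ bits, so we may regard it as a polynomial over $\mathbb K$ of degree less than $u$. Let $R$ consist of the tuples $r=(r_1,\dots,r_s)$ of polynomials over $\mathbb K$ of degree less than $6u$. Set
$$p_l(X)=X^{6u}Y_l(X)+r_l(X).$$

Create one *box* for each pair $(t,\beta)\in[8u]\times\mathbb F_2$. It holds the vector in $\mathbb K^s$ whose $l$-th entry is $p_l(\xi_t)$ if $c_l(t)=\beta$, and zero otherwise. Encode the $su$ bits in each box with $C_{su}$, and let $E(Y,r)$ be the concatenation of the results. This map is $\mathbb F_2$-linear and has length $16u\cdot8su=128m$. Let $T_j$ consist of the coordinates of the $8u$ boxes $(t,c_j(t))$.

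(i) Take $r_j=0$, so that $p_j=0$. For $l\ne j$, the polynomial $p_l$ enters the boxes of $T_j$ only at positions $t$ with $c_l(t)=c_j(t)$. There are at most $6u$ such positions, so by interpolation some $r_l$ makes $p_l(\xi_t)=0$ at all of them. Every box of $T_j$ then holds zero.

(ii) The polynomial $p_j$ is nonzero and has degree less than $7u$, so it is nonzero at more than $u$ of the $\xi_t$. Each corresponding box of $T_j$ holds a nonzero vector and contributes at least $2su$ ones. The total is at least $2su^2=2m$. ∎

**Step (I): the group, templates and examples.** Let $d=256m$. For $b\in\mathbb F_2^s$, let $\mathbf 1b^\top$ be the matrix whose rows all equal $b$. The set
$$\mathcal C=\big\{\big(E(\mathbf 1b^\top,r),\ E(\operatorname{diag}b,r')\big):\ b\in\mathbb F_2^s,\ r,r'\in R\big\}$$
is a linear subspace of $\mathbb F_2^d$. Hence $\mathcal G=\{\operatorname{diag}((-1)^c):c\in\mathcal C\}$ is a group, where powers are taken entrywise.

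Define the unit template $w_A=(-1)^{(E(A,0),\,0)}/\sqrt d$. For $j,k\in[s]$, let $T_{jk}$ consist of $T_j$ in the first half of the coordinates and $T_k$ in the second half. Let $z_{jk}$ be the indicator vector of $T_{jk}$ divided by $\sqrt{128m}$.

If $g$ corresponds to $(b,r,r')$, then linearity of $E$ gives
$$\langle w_A,gz_{jk}\rangle=\frac1{\sqrt2}\Big(1-\frac{\omega}{64m}\Big),$$
where $\omega$ is the number of ones that $\big(E(A+\mathbf 1b^\top,r),\,E(\operatorname{diag}b,r')\big)$ has in $T_{jk}$.

**Step (II): reading an entry.** Suppose $A_{jk}=0$, and take $b=A_j$. Then row $j$ of $A+\mathbf 1b^\top$ and row $k$ of $\operatorname{diag}b$ both vanish. By (i), some $r,r'$ give $\omega=0$. Thus $f_{w_A}(z_{jk})=1/\sqrt2$.

Suppose $A_{jk}=1$. Every $b$ satisfies $b\ne A_j$ or $b_k=1$, so at least one of those two rows is nonzero. By (ii), $\omega\ge2m$ for every group element. Thus $f_{w_A}(z_{jk})\le31/(32\sqrt2)$.

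The points are therefore shattered with threshold $\theta=63/(64\sqrt2)$ and margin $1/(64\sqrt2)>1/100$. ∎

**Proof of Corollary 3.2.** The map $w\mapsto f_w(x_i)$ is 1-Lipschitz, so Fact A.3 gives $\mathfrak R_{\mathcal S}(\mathcal H_{\mathcal G})\le\sqrt{2d/n}$. The complexity is also at most $1$.

For the lower bound with $d\ge C$, apply Theorem 3.1 with $m=\min\{n,\lfloor d/C\rfloor\}$, pad with zero coordinates, and use Lemma A.2. For $d<C$, the trivial group and $n$ copies of one unit vector give complexity at least $1/\sqrt{2n}$. ∎

### B.2 Proof of Theorem 3.3(a)

**Summary.** We move the examples within their orbits so that the sample covers give nested clusters of small Euclidean diameter. We then split each increment of a convex model into a linear term and a remainder. The linear terms are handled by orthogonality across resolutions, and the remainders by the increments of a bounded martingale.

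**Step (I): nested clusters.** Write $N_k=N(2^{-k})$ and $V=V(N)$. Choose $K\ge1$ such that $2^{-K}$ is below every positive $\rho_{\mathcal G}$-distance in $\mathcal S$. For $0\le k\le K$, take a smallest $2^{-k}$-sample cover.

Attach each example to a level-$K$ center in its own orbit. Attach each level-$(k+1)$ center to a level-$k$ center within $\rho_{\mathcal G}$-distance $2^{-k}$, treating centers at different levels as separate nodes. Grouping the examples by their level-$k$ ancestor gives nested partitions $\mathcal P_k$ of $[n]$ with $|\mathcal P_k|\le N_k$.

Working from level $0$ toward level $K$, move each center within its orbit to Euclidean distance at most $2^{-k}$ from its already placed level-$k$ parent. This is possible because $\mathcal G$ is a group of isometries. Then replace each example by its level-$K$ center. No invariant model changes its values. The examples in a cell of $\mathcal P_K$ now coincide, and each cell of $\mathcal P_k$ has diameter at most $\delta_k=4\cdot2^{-k}$.

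For scalar or vector functions on $[n]$, write $(a,b)_n=\frac1n\sum_i\langle a_i,b_i\rangle$ and $\|a\|_n^2=(a,a)_n$. Let $E_k$ average over the cells of $\mathcal P_k$, and let $\Delta_k=E_{k+1}-E_k$. Sums over levels below run up to $K-1$. We have
$$\|(\Delta_kx)_i\|\le\delta_k\ \text{ for all }i,\qquad\mathbb E\|E_k\sigma\|_n^2=|\mathcal P_k|/n\le N_k/n.\tag{2}$$

**Step (II): using convexity.** Fix $f\in\mathcal F_{\mathcal G}$ and write $f_i=f(x_i)$. Choose a subgradient $v_i$ at $x_i$, using the same one at equal points. Then $\|v_i\|\le1$, so $\sum_l\|\Delta_lv\|_n^2\le1$. Define
$$e_k=\Delta_kf-\langle E_kv,\Delta_kx\rangle,\qquad a_k=\langle v-E_kv,\ x-E_kx\rangle .$$

Within a cell of $\mathcal P_k$, average the inequality $f_j\ge f_i+\langle v_i,x_j-x_i\rangle$ over $i$, and separately over $j$. This gives, respectively, the two pointwise bounds
$$-E_ka_k\ \le\ f-E_kf-\langle E_kv,\,x-E_kx\rangle\ \le\ a_k.$$
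Applying $E_{k+1}$ yields $-E_ka_k\le e_k\le E_{k+1}a_k$. Since $E_k=E_kE_{k+1}$ is a contraction, $\|e_k\|_n\le2\|E_{k+1}a_k\|_n$.

Now expand $a_k=\sum_{l,l'\ge k}\langle\Delta_lv,\Delta_{l'}x\rangle$. A term with $l\ne l'$ is annihilated by $E_{\max(l,l')}$, and hence by $E_{k+1}$. By (2),
$$\|e_k\|_n\le2\sum_{l\ge k}\delta_l\|\Delta_lv\|_n=2\delta_kb_k,\qquad b_k=\sum_{l\ge k}2^{k-l}\|\Delta_lv\|_n.\tag{3}$$
Young's convolution inequality gives $(\sum_kb_k^2)^{1/2}\le2$.

**Step (III): summing over resolutions.** We have
$$f=E_0f+\sum_k\langle E_kv,\Delta_kx\rangle+\sum_ke_k.$$
Put $Z_k=E_k(\sigma\,\Delta_kx)$. Each $E_k$ is self-adjoint and $e_k=E_{k+1}e_k$, so
$$(\sigma,f)_n=(E_0\sigma,f)_n+\Big(v,\sum_kZ_k\Big)_n+\sum_k(E_{k+1}\sigma,e_k)_n .$$
Using $\|f\|_n\le1$, $\|v\|_n\le1$, (3) and Cauchy–Schwarz, we obtain a bound that does not depend on $f$:
$$(\sigma,f)_n\le\|E_0\sigma\|_n+\Big\|\sum_kZ_k\Big\|_n+4\Big(\sum_k\delta_k^2\|E_{k+1}\sigma\|_n^2\Big)^{1/2}.$$
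By (2) and Jensen's inequality, the first and third terms have expectations at most $\sqrt{V/n}$ and $32\sqrt{V/n}$.

For the second term, let $k\le l$, and let $Q_l\subseteq Q_k$ be the cells containing an index $i$. Then
$$\mathbb E\langle Z_k(i),Z_l(i)\rangle=\frac1{|Q_k||Q_l|}\sum_{j\in Q_l}\langle(\Delta_kx)_j,(\Delta_lx)_j\rangle .$$
For $k<l$ this vanishes, because $\Delta_kx$ is constant on $Q_l$ and $\Delta_lx$ sums to zero there. For $k=l$ it is at most $\delta_k^2/|Q_k|$. Therefore
$$\mathbb E\Big\|\sum_kZ_k\Big\|_n^2\le\sum_k\delta_k^2N_k/n\le16V/n.$$
The three expectations add up to at most $37\sqrt{V/n}$. ∎

### B.3 Proof of Theorem 3.3(b)

Let $m_k$ be the largest power of two not exceeding $\Phi(2^{-k})$. Then $m_k$ divides $m_{k+1}$, and we can choose $K$ with $\sum_{k\le K}4^{-k}m_k\ge V(\Phi)/4$.

Let $\mathcal G_k$ and $z^{(k)}_0,\dots,z^{(k)}_{m_k-1}$ be given by Theorem 3.1. On the orthogonal direct sum of their spaces, set
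$$\mathcal G=\prod_{k=0}^K\mathcal G_k,\qquad x_i=\bigoplus_{k=0}^K2^{-k-1}z^{(k)}_{i\bmod m_k}.$$
Then $\|x_i\|^2\le1/3$.

**Covering numbers.** Nonnegative unit vectors are at distance at most $\sqrt2$. So if $i\equiv j\pmod{m_k}$, then
$$\|x_i-x_j\|^2\le2\sum_{l>k}4^{-l-1}<4^{-k-1}.$$
Thus $N(\epsilon)\le m_k\le\Phi(\epsilon)$ for $2^{-k-1}\le\epsilon\le2^{-k}$ and $k\le K$. For smaller $\epsilon$, the sample has only $m_K\le\Phi(\epsilon)$ distinct points. For $\epsilon>1$, one center suffices because the diameter is less than $1$.

**Complexity.** Fix $\alpha_k\ge0$ with $\sum_k\alpha_k^2=1$, and use templates $w=\bigoplus_k\alpha_kw_k$ with $\|w_k\|\le1$. Both the maximum over $\mathcal G$ and the supremum over these templates split across the levels. Lemma A.2 gives
$$\mathfrak R_{\mathcal S}(\mathcal H_{\mathcal G})\ge\frac1{400}\sum_{k\le K}\alpha_k2^{-k}\sqrt{m_k/n}.$$
For the best choice of $\alpha$, the right side equals
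$$\frac1{400}\Big(\sum_{k\le K}4^{-k}m_k/n\Big)^{1/2}\ge\frac1{800}\sqrt{V(\Phi)/n}.\qquad∎$$

### B.4 Proof of Theorem 4.1

We approximate every sign flip of Theorem 3.1 by a power of one rotation, and add coordinates that penalize the remaining powers.

**Problem setup.** Write the group of Theorem 3.1 as the set of matrices
$$g_b=\operatorname{diag}\big((-1)^{\langle a_t,b\rangle}\big)_{t\in[d]},\qquad b\in\{0,1\}^d,$$
for suitable $a_t\in\{0,1\}^d$. Let $f_w$ denote pooling over this group. Put $J=2000d$, $Q=20000dJ$ and $L=2Q^{d-1}$.

For $\tau\in\frac1L\mathbb Z/\mathbb Z$, let $\varphi=(Q^{l-1}\tau)_{l\in[d]}$. Given $k_1,\dots,k_p\in\{-J,\dots,J\}^d$, let $U_\tau$ act on $\mathbb C^d\oplus\mathbb C^p$ as follows. It multiplies coordinate $t$ of the first block by $e^{2\pi i\langle a_t,\varphi\rangle}$ and coordinate $r$ of the second block by $e^{4\pi i\langle k_r,\varphi\rangle}$. The $U_\tau$ form a cyclic group of orthogonal maps of $\mathbb R^{2(d+p)}$.

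Map each real unit vector $z$ to the unit vector $z'=(z,\,2\cdot\mathbf 1/\sqrt p)/\sqrt5$. In the real inner product,
$$5\langle w',U_\tau z'\rangle=F(\tau)+4P(\tau),$$
where
$$F(\tau)=\sum_tw_tz_t\cos(2\pi\langle a_t,\varphi\rangle),\qquad P(\tau)=\frac1p\sum_r\cos(4\pi\langle k_r,\varphi\rangle).$$

**Step (I): the penalty.** Call $\tau$ *far* if some $\varphi_l$ has distance at least $1/J$ from $\frac12\mathbb Z$. Draw the $k_r$ independently and uniformly. Then
$$\mathbb EP(\tau)=\prod_lD(2\varphi_l),\qquad D(t)=\frac1{2J+1}\sum_{|j|\le J}e^{2\pi ijt}.$$
Since $|D(t)|\le\min\{1,\,1/(2(2J+1)\operatorname{dist}(t,\mathbb Z))\}$, every far $\tau$ has $|\mathbb EP(\tau)|\le1/8$.

By Hoeffding's inequality, such a $\tau$ has $P(\tau)>1/4$ with probability at most $e^{-p/128}$. With $p=\lceil128\log L\rceil+1=O(d\log d)$, a union bound lets us fix the $k_r$ so that $P(\tau)\le1/4$ for all far $\tau$.

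**Step (II): the upper estimate.** For far $\tau$, we have $F+4P\le2\le4+f_w(z)$. For any other $\tau$, the vector $\varphi$ is coordinatewise within $1/J$ of some $b/2$ modulo $1$. Since $\sum_t|w_tz_t|\le1$,
$$F+4P\le\langle w,g_bz\rangle+2\pi d/J+4\le4+f_w(z)+1/200.$$

**Step (III): the lower estimate.** Given $b$, take $\tau=\sum_lb_l/(2Q^{l-1})$. Because $Q$ is even, each $\varphi_l$ is within $1/Q$ of $b_l/2$ modulo $1$. Hence
$$F+4P\ge\langle w,g_bz\rangle+4-(2\pi d+16\pi dJ)/Q\ge\langle w,g_bz\rangle+4-1/200.$$

So $\max_\tau\langle w',U_\tau z'\rangle$ is within $1/1000$ of $(4+f_w(z))/5$. The images of the shattered points are therefore shattered with margin $1/500-1/1000=1/1000$. ∎

### B.5 Proof of Theorem 4.2

We let the node permutation supply a proof that a given bit of the labeling is $1$.

**Problem setup.** By Fact A.5, a circuit of size $O(m)$ accepts exactly the pairs $(\mathrm{Enc}(A),\mathrm{Enc}(A'))$ for which $A,A'\in\{0,1\}^m$ have a common $1$. Apply Fact A.6, and write $U=U_1\cup U_2$ for the two halves of the input.

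Consider the input $(\mathrm{Enc}(A),\mathrm{Enc}(e_i))$, where $e_i$ is a standard basis vector. If $A_i=1$, it has an extension satisfying all constraints. If $A_i=0$, it is at constant relative distance from every accepted input. In that case each extension violates at least a constant fraction $\eta>0$ of the constraints.

Let $\mu(u,v)$ be the fraction of constraints on the ordered pair of variables $(u,v)$. Let $\phi_{uv}(a,b)\in[0,1]$ be the fraction of those that the values $(a,b)$ satisfy, or zero if there are none. Put
$$\nu(v)=\tfrac12\sum_u\big(\mu(u,v)+\mu(v,u)\big),\qquad\lambda=q/\sqrt\eta.$$
Both the nodes and the feature coordinates are indexed by $W\times\{0,\dots,q-1\}$, so $M=q|W|\le m\,\mathrm{polylog}(m)$.

**Step (I): the graphs.** The template $w_A$ has an edge of weight $\sqrt{\mu(u,v)}$ from $(u,0)$ to $(v,0)$. Its node $(v,0)$ has feature $\lambda\sqrt{\nu(v)}\,e_{(v,a)}$, where $a=\mathrm{Enc}(A)_v$ for $v\in U_1$ and $a=0$ otherwise. All other entries are zero.

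The example $z_i$ has an edge of weight $\sqrt{\mu(u,v)}\,\phi_{uv}(a,b)$ from $(u,a)$ to $(v,b)$. The feature of its node $(v,a)$ is $\lambda\sqrt{\nu(v)}$ times

- $e_{(v,a)}$ if $v\in U_1$;
- $\mathbf 1\{a=\mathrm{Enc}(e_i)_v\}\,e_{(v,0)}$ if $v\in U_2$;
- $e_{(v,0)}$ if $v\notin U$.

Thus $\|w_A\|^2=1+\lambda^2$ and $\|z_i\|^2\le q^2+q\lambda^2$, and both bounds are absolute constants.

**Step (II): the best matching.** Fix a bijection from template nodes to example nodes. Call $v$ *placed* if $(v,0)$ is sent to some $(v,a)$, where $a$ must be the prescribed input bit if $v\in U$. Let $\delta$ be the $\nu$-mass of the unplaced variables. The features contribute exactly $\lambda^2(1-\delta)$ to the inner product.

If $A_i=1$, placing all variables according to a satisfying assignment gives inner product $\lambda^2+1$.

If $A_i=0$, the values of the placed variables are consistent with an extension of the input. Edges between placed variables therefore contribute at most $1-\eta$. The other template edges have $\mu$-mass at most $2\delta$, so they contribute at most $q\sqrt{2\delta}$ by Cauchy–Schwarz. The total is at most
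$$\lambda^2+1-\eta+q\sqrt{2\delta}-\lambda^2\delta\ \le\ \lambda^2+1-\eta+\frac{q^2}{2\lambda^2}\ =\ \lambda^2+1-\frac\eta2 .$$
Dividing the templates and the examples by their constant norm bounds leaves a constant margin.

**Step (III): the upper bound.** Suppose $m$ graphs are shattered with a fixed margin $\gamma$. Apply Fact A.4 with $\epsilon=\gamma/2$ to their at most $m\cdot M!$ relabelings. Templates for different labelings differ by at least $2\gamma$ on one of these points, so they need different cover elements. Hence $m=O(\log(2m\cdot M!))$, which gives $m=O(M\log M)$. ∎

### B.6 Proofs of Propositions 5.1 and 5.2

Let $\mathcal G_0$, the points $z_0,\dots,z_{m-1}$ and the threshold $\theta\in(0,1)$ be as in Appendix B.1.

**Proposition 5.1.** Put $k=\lceil\log_2(2n)\rceil$. Lemma A.1 gives unit vectors $\zeta_1,\dots,\zeta_n\in\{\pm(8k)^{-1/2}\}^{8k}$ at pairwise distance at least $1$. Choose any labels $y_i$ that depend only on $i\bmod m$, and set
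$$x_i=(-y_iz_{i\bmod m},\ \zeta_i)/\sqrt2.$$
Let $\mathcal G$ be the product of $\mathcal G_0$ with all sign flips of the second block.

The examples are at pairwise distance at least $1/\sqrt2$, and two of them share an orbit exactly when their indices agree modulo $m$. This proves the claims on covering numbers and labels. The bound for $\ell\circ\mathcal H$ follows from $\mathfrak R_{\mathcal S}(\mathcal H)\le1/\sqrt n$. Finally, (1) and Lemma A.2, applied to templates supported on the first block, give
$$\mathfrak R_{\mathcal S}(\tilde\ell_{\mathcal G}\circ\mathcal H)\ge\frac1{400\sqrt2}\sqrt{m/n}\ge\frac1{600}\sqrt{m/n}.\qquad∎$$

**Proposition 5.2(a).** Draw an index $j$ and a label $y$ independently and uniformly, and set $x=y(\theta,-z_j)/\sqrt2$. Let $\mathcal G_0$ act on the second block. The label is the sign of the first coordinate, so it is invariant.

Given a training sample, choose $w$ with $f_w(z_j)\ge\theta+1/100$ for unseen indices and $f_w(z_j)\le\theta-1/100$ for seen ones. The linear model $h$ with weight vector $(1,w)/\sqrt2$ satisfies
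$$\min_g\,y\,h(gx)=\tfrac12\big(\theta-f_w(z_j)\big).$$
This is at least $1/200$ for seen indices and at most $-1/200$ for unseen ones. A fresh index is unseen with probability at least $1-n/m$. ∎

**Proposition 5.2(b).** Let the input be uniform on the $z_j$, and draw the target labeling uniformly from all $2^m$ labelings. By Theorem 3.1, each labeling is realized with margin $1/100$. The label of an unseen point is a fair coin given the training data. Every learner therefore has error at least $(1-n/m)/2$ on average over the targets, and hence on some target. ∎
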